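# Randomized Ravine Method: Exploiting a Spectral Gap Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Hessian of an $L$-smooth convex function has at most $r$ eigenvalues below $\lambda$ at each point. If the function is quadratic, conjugate gradients minimize it in $\widetilde{\mathcal O}(r\sqrt{L/\lambda})$ steps, however small these eigenvalues are. We study non-quadratic functions, whose flat directions may change from point to point, assuming that they grow at most like a fixed power along rays from the minimizer. We construct a randomized first-order method that needs $\widetilde{\mathcal O}(r\sqrt{L/\lambda})$ oracle calls in any dimension and from any starting point. This is optimal up to logarithmic factors. Randomness is necessary: on the same class, every deterministic method needs $\widetilde\Omega(r^{3/2}\sqrt{L/\lambda})$ calls.

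## 1 Introduction

The worst-case cost of first-order methods is governed by the condition number $\varkappa=L/\mu$. Often $\varkappa$ is large only because the objective has a *ravine*: it is nearly flat in a few directions and well curved in all the others. This picture goes back to Gelfand and Tsetlin [11] and is a standard motivation for the Heavy-Ball method (HB) [21].

Danilova and Malinovsky [5] use such a structure in their study of averaged HB. For quadratics whose two smallest eigenvalues satisfy $\lambda_2\gg\lambda_1$, they show that a momentum adapted to the gap reduces the peak of the trajectory. Their guarantees for non-quadratic functions do not see the gap and are of order $\varkappa$.

No tuning can remove the polynomial dependence on $\varkappa$. A method with prescribed coefficients must handle $\lambda_1x^2/2$ for every $\lambda_1\in[\mu,L]$, so it needs $\Omega(\sqrt\varkappa)$ steps by the extremal property of Chebyshev polynomials. Conjugate gradients (CG) do exploit the gap, but their analysis requires a constant Hessian. We therefore ask: *can a first-order method use a spectral gap on non-quadratic functions as efficiently as CG does on quadratics?*

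**Contributions.** Under a growth condition, we show that the answer is positive for randomized methods and negative for deterministic ones. Let $Q=L/\lambda$.

- Our main result is a randomized method with complexity $\widetilde{\mathcal O}(r\sqrt Q)$ (Theorem 3.9). The guarantee is global and dimension-free. It needs neither continuity of the Hessian nor any relation between its eigenspaces at different points.
- Every deterministic method needs $\widetilde\Omega(r^{3/2}\sqrt Q)$ calls, even on shifted squared norms (Theorem 3.2). Thus randomization gives a polynomial speedup for a smooth convex problem with an exact oracle.
- Every randomized method needs $\Omega(r\sqrt Q)$ calls (Theorem 2.2).

### 1.1 Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_*$ at a point $x_*$. The Hessian then exists almost everywhere. Norms are Euclidean unless marked otherwise.

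**Definition 1.1 (spectral gap).** Let $r\ge1$ and $0<\lambda\le L$. The function $f$ has an $(r,\lambda)$-gap if, for almost every $x$, at most $r$ eigenvalues of $\nabla^2f(x)$ are smaller than $\lambda$.

**Definition 1.2 (growth exponent).** The function $f$ has growth exponent $p\ge2$ if
$$\langle\nabla f(x),x-x_*\rangle\le p\,(f(x)-f_*)\quad\text{for all }x.\tag{1}$$

Equivalently, $t^{-p}(f(x_*+td)-f_*)$ is non-increasing in $t>0$ for every $d$. Condition (1) holds with $p=2$ for quadratics, for squared norms of $x-x_*$, and for consistent linear systems with the Huber or log-cosh loss. It fails when a flat bottom ends in a wall.

We write $\mathcal F(L,\lambda,r,p)$ for the class of functions satisfying both definitions. An oracle call returns $f(x)$ and $\nabla f(x)$. A method knows $L,\lambda,r,p$ and a bound $R_0\ge\|x_0-x_*\|$. It must find an $\varepsilon$-solution, that is, a point with $f(x)-f_*\le\varepsilon$, where $\varepsilon\le LR_0^2$. We count only oracle calls. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide logarithmic factors, none of which involves $n$.

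### 1.2 Related work

**Methods that use the spectrum.** The effect of isolated eigenvalues on CG is classical [1]; recent lower bounds for linear systems are in [7]. HB with cyclical stepsizes exploits a gap globally on quadratics and locally on other functions [12]. With constant parameters, HB does not accelerate on general smooth strongly convex functions [13]. The methods of [8, 18] address large outlying eigenvalues.

The closest global result that we know is due to Kelner et al. [16]. They obtain a polylogarithmic dependence on $\varkappa$ for sums of a constant number of well-conditioned functions acting on fixed orthogonal subspaces. We assume no such decomposition.

**Techniques.** Our method builds on the center of gravity method [14, 17], Gaussian smoothing [9], and the Moreau envelope. Its averaging step is the usual coupling step of accelerated methods [20], driven by an auxiliary sequence as in anytime online-to-batch conversion [4]. The randomized lower bound adapts the Wishart argument of [3]. The deterministic one starts from the standard tridiagonal quadratic and resisting oracle [10, 20]. It uses $\ell_k$-norms with logarithmic $k$, a familiar smoothing device [15]. The new ingredients are the procedures Filter and Lift and the interpolation Lemma 3.1.

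## 2 Spectral Gap on Quadratic Problems

### 2.1 Conjugate Gradients

The following known bound is our benchmark.

**Theorem 2.1 (cf. [1]).** On a convex quadratic with an $(r,\lambda)$-gap, CG finds an $\varepsilon$-solution in $\mathcal O(r\sqrt Q\log(2LR_0^2/\varepsilon))$ steps.

To obtain it, compare CG with the Chebyshev polynomial for $[\lambda,L]$ multiplied by $\prod(1-t/\lambda_i)$. The product is over the eigenvalues in $[\varepsilon/R_0^2,\lambda)$.

### 2.2 Lower Bound for Randomized Methods

On quadratics, randomization cannot improve this bound by more than a logarithm once $\varepsilon$ is small.

**Theorem 2.2.** There is an absolute constant $c>0$ with the following property. Let
$$1\le K\le c\min\left\{\sqrt{LR_0^2/\varepsilon},\ r\sqrt Q\right\}.$$
For every randomized method making $K$ calls, there is a quadratic $f\in\mathcal F(L,\lambda,r,2)$ in dimension $\mathcal O(K)$ on which it fails to return an $\varepsilon$-solution with probability at least $0.7$.

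The first term in the minimum is attained by Nesterov's method [20].

## 3 Complexity Guarantees for Non-Quadratics

Table 1 compares the known and the new bounds.

**Table 1.** Oracle calls, up to logarithmic factors. The lower bounds are for small enough $\varepsilon$. New results are in bold.

| Method | Source | Functions | Calls |
|---|---|---|---|
| Weighted or restarted averaged HB | [5] | strongly convex | $\varkappa$ |
| Nesterov's method | [20] | strongly convex | $\sqrt\varkappa$ |
| CG | [1] | quadratic, with a gap | $r\sqrt Q$ |
| **Any randomized method** | Thm. 2.2 | quadratic, with a gap | at least $r\sqrt Q$ |
| **Any deterministic method** | Thm. 3.2 | $\mathcal F(L,\lambda,r,2)$ | at least $r^{3/2}\sqrt Q$ |
| **Restarted RRM** | Thm. 3.9 | $\mathcal F(L,\lambda,r,p)$ | $p^2r\sqrt Q$ |

### 3.1 Lower Bound for Deterministic Methods

Finitely many oracle answers on a quadratic are also consistent with a function that has far fewer flat directions at each point.

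**Lemma 3.1.** Let $0\prec\mathbf A\prec L\mathbf I$ and let $x_1,\dots,x_N$ be nonzero. There is an $L$-smooth, strongly convex function $f$ with $f(tx)=t^2f(x)$ for all $t\in\mathbb R$ such that
$$f(x_i)=\tfrac12x_i^\top\mathbf Ax_i,\qquad\nabla f(x_i)=\mathbf Ax_i\qquad(i=1,\dots,N)$$
and, for almost every $x$,
$$\operatorname{tr}\left[\mathbf A\left(\nabla^2f(x)^{-1}-L^{-1}\mathbf I\right)\right]\le6(1+\ln N).\tag{2}$$

Applying the lemma to the queries of a deterministic method gives the following bound.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. Let $Q\ge2$ and
$$1\le K\le c\min\left\{\sqrt{LR_0^2/\varepsilon},\ r^{3/2}\sqrt{Q/\ln(2rQ)}\right\}.$$
For every deterministic method making $K$ calls in dimension $n\ge3K+3$, there is $f\in\mathcal F(L,\lambda,r,2)$ on which it does not return an $\varepsilon$-solution.

### 3.2 Randomized Ravine Method

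Lemma 3.1 shows that a function can look flat in many directions at points known in advance. We will instead test flatness at a fresh Gaussian point in the span of the flat directions found so far. With high probability, at most $2r$ orthogonal directions pass this test.

Dividing $f$ and $\varepsilon$ by $\lambda$, we assume from now on that $\lambda=1$ and $L=Q$. We work with the Moreau envelope
$$F(x)=\min_y\left\{f(y)+\tfrac12\|y-x\|^2\right\}.$$
In this subsection $F$ and $\nabla F$ are evaluated exactly. Section 3.3 replaces each evaluation by $\widetilde{\mathcal O}(\sqrt Q)$ oracle calls. For a subspace $V$, we denote by $\mathbf P_V$ and $\mathbf P_\perp$ the projections onto $V$ and $V^\perp$.

**Lemma 3.3.** Let $f\in\mathcal F(L,1,r,p)$. Then $F$ is convex and $1$-smooth, has minimum $f_*$ at $x_*$, satisfies (1), and obeys $f-f_*\le3L(F-f_*)$. Moreover, for every $x$, every subspace $V$ and $\xi\sim\mathcal N(0,\rho^2\mathbf P_V)$,
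$$\mathbb EF(x+\xi)-F(x)\ge\rho^2(\dim V-r)/4.\tag{3}$$

One run of the method receives a point $x_0$, numbers $\Delta\ge F(x_0)-f_*$ and $R\ge\max\{\|x_0-x_*\|,\sqrt\Delta\}$, and a confidence parameter $\omega\ge1$. Its goal is to reach the error $\Delta/2$. We set
$$h=\sqrt{\frac\Delta r},\quad\rho=\frac h{32\omega^2},\quad\gamma=\frac1{(32\omega)^2},\quad\theta=\frac1{64pr},\quad\tau=\frac{\gamma^2\theta^2r}{800},$$
$$k=\left\lceil\log_2\frac{2R}h\right\rceil,\quad N=\left\lceil\frac{2000}{\gamma^2}\right\rceil,\quad\bar R=2kNR,\quad N'=\left\lceil\frac2\gamma\ln\frac{\bar R}h\right\rceil.$$

The method maintains a subspace $V$. "Draw $\xi$" always means a fresh sample from $\mathcal N(0,\rho^2\mathbf P_V)$. Curvature is measured by the second difference
$$S_\xi(s)=F(x_0+\xi+s)+F(x_0+\xi-s)-2F(x_0+\xi).$$

**Lemma 3.4.** The function $S_\xi$ is even, convex and $2$-smooth, and $0\le S_\xi(s)\le\|s\|^2$. The quantity $\sqrt{S_\xi(s)}$ is $1$-Lipschitz in $s$ and in $\xi$. Let $B$ be the ball of radius $\sqrt\Delta/2$ around $x_*$. Then
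$$S_\xi(\theta(x-x_0))\le h^2/4\quad\text{for all }x\in B\text{ and }\|\xi\|\le\sqrt\Delta.\tag{4}$$

Inequality (4) is the only place where the growth condition is used.

We will run the center of gravity method inside $V$. Gradients do not lie in $V$, so the first procedure either replaces a gradient by a vector of $V$ or finds a new flat direction.

> **Algorithm 1: Filter$(g)$**
>
> 1. Repeat $N'$ times, stopping early if $\mathbf P_\perp g=0$:
>    - Set $w=\mathbf P_\perp g$ and $e=w/\|w\|$. Draw $\xi$ and set $d=\nabla S_\xi(he)/(2h)$.
>    - If $\langle d,e\rangle<\gamma$, return the *flat direction* $e$.
>    - Otherwise set $g\leftarrow g-\|w\|d$.
> 2. Return the *cut* $v=\mathbf P_Vg$.

**Lemma 3.5.** Suppose that Filter$(g)$ returns a cut $v$. Let $\|s\|\le\bar R$, and let $S_\xi(s)\le2h^2$ for every $\xi$ drawn in this call. Then, for the input vector $g$,
$$|\langle g-v,s\rangle|\le5h\|\mathbf P_\perp g\|/\gamma.\tag{5}$$

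By (4), this estimate applies to the scaled direction towards the solution. We also need it for the direction towards the query point. The ravine need not be parallel to $V$, so the second procedure moves $a\in V$ into the ravine while keeping its projection on $V$.

> **Algorithm 2: Lift$(a)$**
>
> 1. Set $s=2^{-k}\theta a$.
> 2. For $i=1,\dots,k$, set $G=0$ and make at most $N$ trials:
>    - Set $u=2s-\frac14\mathbf P_\perp G$ and draw $\xi$.
>    - If $S_\xi(u)\le h^2$, accept: set $s\leftarrow u$ and pass to the next $i$.
>    - Otherwise reject and set $G\leftarrow G+\nabla S_\xi(u)$. After the $N$-th rejection, return the *vector* $G$.
> 3. Return the *point* $z=x_0+s/\theta$.

The main method averages the lifted points into a descent sequence $c$. When descent stops, the current gradient yields a cut.

> **Algorithm 3: Randomized Ravine Method (RRM)**
>
> **Input:** $x_0,\Delta,R,\omega$. Set $V=\Omega=\{0\}$ and $c=x_0$. Perform $10rk+1$ rounds:
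>
> 1. Let $a$ be the center of gravity of $\Omega$ and call Lift$(a)$.
> 2. If Lift returns a vector $G$, set $g=G$.
> 3. If Lift returns a point $z$, set $b=(1-\tau)c+\tau z$ and $g=\nabla F(b)$. While
> $$\langle g,z-c\rangle\le\frac{\|g\|^2}{2\tau}-\frac\Delta8,\tag{6}$$
> set $c\leftarrow b-g$ and recompute $b$ and $g$.
> 4. Call Filter$(g)$.
>    - For a flat direction $e$, set $V\leftarrow V+\mathbb Re$ and $\Omega\leftarrow\{y\in\Omega+\mathbb Re:\|y\|\le2R\}$. Stop if $\dim V>2r$.
>    - For a cut $v$, stop if $v=0$. Otherwise set $\Omega\leftarrow\{y\in\Omega:\langle v,y-a\rangle\le0\}$.
>
> **Output:** the point $\widehat x$ with the smallest value of $F$ among $x_0$ and all points $b$.

Let $m_V(s)=\mathbb E\sqrt{S_\xi(s)}$. Call a draw *regular* if $\|\xi\|\le\sqrt\Delta$ and
$$\left|\sqrt{S_\xi(s)}-m_V(s)\right|\le\omega\rho\tag{7}$$
holds for two vectors: the one being tested ($he$ or $u$), and the latest value of the variable $s$ in Lift. Both are fixed before the draw. Let $\mathcal E$ be the event that all draws are regular.

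**Lemma 3.6.** On $\mathcal E$ we always have $\dim V\le2r$.

The next lemma shows that no cut removes the projection of $B-x_0$ until the goal is reached. Thus all earlier cuts remain valid when $V$ grows.

**Lemma 3.7.** Suppose that $\mathcal E$ holds and that $F(b)-f_*>\Delta/2$ for all points $b$. Then every cut $v$ satisfies $\langle v,x-x_0\rangle<\langle v,a\rangle$ for all $x\in B$, where $a$ is the center of gravity in that round.

Combining these lemmas with a volume argument, we obtain the guarantee for one run.

**Theorem 3.8.** RRM uses $\mathcal O(r\omega^4(k^2+p^2))$ evaluations of $F$ and $\nabla F$, and $\|\widehat x-x_*\|\le\bar R$. With probability at least $1-\mathcal O(rk^2\omega^4)e^{-\omega^2/2}$, we have $F(\widehat x)-f_*\le\Delta/2$.

### 3.3 Restarted Randomized Ravine Method

Fix a failure probability $\delta\in(0,1)$ and put
$$\Lambda=\ln\frac{16\,p\,r\,Q\,LR_0^2}{\varepsilon\delta}.$$

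> **Algorithm 4: Restarted RRM**
>
> 1. Set $x=x_0$, $\Delta=R_0^2$, $R=R_0$ and $\omega^2=C\Lambda$, where $C$ is a large absolute constant.
> 2. Repeat $\lceil\log_{3/2}(3LR_0^2/\varepsilon)\rceil$ times: set $x\leftarrow\mathrm{RRM}(x,\Delta,R,\omega)$, then $R\leftarrow\bar R$ and $\Delta\leftarrow2\Delta/3$.
> 3. Return $x$.
>
> The values of $F$ and $\nabla F$ are approximated by Nesterov's method, to the accuracy given in Appendix D.9.

**Theorem 3.9 (main result).** For every $n$ and every $f\in\mathcal F(L,\lambda,r,p)$, with probability at least $1-\delta$, Restarted RRM returns an $\varepsilon$-solution after
$$\mathcal O\left(p^2\,r\sqrt{L/\lambda}\;\Lambda^7\right)$$
oracle calls. The hidden constant is absolute.

**Corollary 3.10.** Fix $p\ge2$, and let $Q\ge2$ and $\varepsilon\le\lambda R_0^2/r^3$. Up to powers of $\Lambda$, the randomized complexity of $\mathcal F(L,\lambda,r,p)$ equals $r\sqrt Q$, while its deterministic complexity is at least $r^{3/2}\sqrt Q$.

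For $\varepsilon=\lambda R_0^2/r^3$ and constant $\delta$, we have $\Lambda=\mathcal O(\log(rQ))$. The speedup is then at least $\sqrt r$ up to a power of $\log(rQ)$.

## 4 Conclusion

For convex functions with a bounded growth exponent, a pointwise spectral gap gives the same complexity as on quadratics, up to logarithms. Only randomized methods can attain it.

The result has two limitations. First, it concerns oracle complexity: exact centers of gravity are expensive to compute, and we have not optimized the constants or the power of $\Lambda$. Second, we were not able to remove condition (1). Without it, we do not know whether the randomized complexity is still nearly linear in $r$.

## References

[1] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

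[3] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[4] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[5] M. Danilova, G. Malinovsky. Averaged heavy-ball method. arXiv:2111.05430, 2021.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[7] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] N. Doikov, A. Rodomanov. Polynomial preconditioning for gradient methods. arXiv:2301.13194, 2023.

[9] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.

[10] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] I. Gelfand, M. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* 137, 1961.

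[12] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.

[13] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[14] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.

[17] A. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.

[18] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

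[19] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[20] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[21] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

## A Basic Inequalities

For a convex $M$-smooth function $\varphi$ we have [20]
$$\frac{\|\nabla\varphi(x)-\nabla\varphi(y)\|^2}{2M}\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac M2\|x-y\|^2,\tag{8}$$
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le M\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle.\tag{9}$$
By (9), a gradient step with stepsize at most $2/M$ is nonexpansive. We also use
$$ab\le\frac{a^2}{4t}+tb^2\qquad(t>0).\tag{10}$$

## B Auxiliary Results

**Lemma B.1 ([2]).** If $\xi\sim\mathcal N(0,\rho^2\mathbf P_V)$ and $\psi$ is $1$-Lipschitz, then $\operatorname{Var}\psi(\xi)\le\rho^2$ and $\mathbb P\{\psi(\xi)>\mathbb E\psi(\xi)+\omega\rho\}\le e^{-\omega^2/2}$.

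**Lemma B.2 ([14]).** A half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma B.3 ([19, Section 3.2], [6]).** Let $\mathbf W\sim\mathcal W_d(\nu)$, that is, $\mathbf W=\mathbf X^\top\mathbf X$ for a standard Gaussian $\nu\times d$ matrix $\mathbf X$. Assume $\nu\ge d+2$.

1. We have $W_{11}\sim\chi^2_\nu$. Given $W_{11}$, the rest $W_{21}$ of the first column is $\mathcal N(0,W_{11}\mathbf I)$. The Schur complement of $W_{11}$ has law $\mathcal W_{d-1}(\nu-1)$ and is independent of the first column.
2. We have $1/(\mathbf W^{-1})_{11}\sim\chi^2_{\nu-d+1}$, so $\mathbb E\operatorname{tr}\mathbf W^{-1}=d/(\nu-d-1)$.
3. We have $\mathbb E\|\mathbf X\|\le\sqrt\nu+\sqrt d$.

## C Missing Proofs from Section 2

### C.1 Proof of Theorem 2.2

Take $x_0=0$ and count the output as one more query, so there are $t=K+1$ queries. Let $d=2400t$, $\nu=d+5$, $\mathbf W\sim\mathcal W_d(\nu)$ and
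$$q(x)=\tfrac12x^\top\mathbf Wx-\langle b,x\rangle,\qquad b=e_1.$$
Fix the random seed of the method. The answer at $x$ is determined by $\mathbf Wx$. We may therefore assume that the method multiplies $\mathbf W$ by adaptively chosen orthonormal vectors $v_1,\dots,v_t$ and returns a point in their span.

**The error.** Rotate so that $v_1$ is the first basis vector, and minimize $q$ over the first coordinate. This lowers the constant term by $b_1^2/(2W_{11})$. It leaves a quadratic whose matrix is the Schur complement and whose linear term is $b'=b_{2:d}-b_1W_{21}/W_{11}$. By Lemma B.3,
$$\mathbb E\|b'\|^2=\|b_{2:d}\|^2+b_1^2\,\frac{d-1}{\nu-2}\le\|b\|^2.$$

Later products amount to products with the Schur complement, which is an independent Wishart matrix. So the argument can be repeated, and each of the $t$ eliminations lowers the constant term by at most $1/d$ in expectation. By Markov's inequality, the output has $q\ge-1/240$ with probability at least $0.9$.

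On the other hand, $\min q=-\frac12(\mathbf W^{-1})_{11}\le-1/120$ with probability at least $0.9$, since $\mathbb E\chi^2_6=6$. Thus the error is at least $1/240$ with probability at least $0.8$.

**The spectrum.** If $r<d$, delete $j=\lfloor r/2\rfloor$ rows and the corresponding columns to obtain $\mathbf W'$. Then $\mathbb E\operatorname{tr}(\mathbf W')^{-1}\le d/(j+4)$. With eigenvalues in increasing order, interlacing gives
$$\lambda_{r+1}(\mathbf W)\ge\lambda_{r+1-j}(\mathbf W')\ge\frac{r+1-j}{\operatorname{tr}(\mathbf W')^{-1}}.$$
Also $\|\mathbf W^{-1}e_1\|^2\le(\mathbf W^{-1})_{11}\operatorname{tr}\mathbf W^{-1}$. By Lemma B.3 and Markov's inequality, there is an absolute constant $C$ such that, with probability at least $0.9$,
$$\|\mathbf W\|\le Cd,\qquad\|\mathbf W^{-1}e_1\|^2\le Cd,\qquad\lambda_{r+1}(\mathbf W)\ge\frac{r^2}{Cd}\ \text{ if }r<d.$$

**Rescaling.** Put $f(x)=\frac{LR_0^2}{C^2d^2}\,q(\sqrt{Cd}\,x/R_0)$. On the last event, $f$ is $L$-smooth, $\|x_*\|\le R_0$, and at most $r$ eigenvalues of its Hessian are below $Lr^2/(Cd)^2$. For small $c$ we have $Lr^2/(Cd)^2\ge\lambda$ and $LR_0^2/(240C^2d^2)>\varepsilon$.

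Hence, with probability at least $0.7$, the function is admissible and the method fails. Averaging over the seed gives one admissible function with failure probability at least $0.7$. ∎

## D Missing Proofs from Section 3

### D.1 Proof of Lemma 3.1

We construct the conjugate of $f$. Let $\mathbf M=\mathbf A^{-1}-L^{-1}\mathbf I\succ0$, and let $z_i$ be the unit vector along $\mathbf M^{1/2}\mathbf Ax_i$. Let $z_{ij}$ be the normalized component of $z_j$ orthogonal to $z_i$, with $z_{ij}=0$ if this component vanishes. With $k=2+2\ln N$, define
$$G_i(y)=\frac12\langle z_i,y\rangle^2+\frac12\Big(\sum_{j=1}^N|\langle z_{ij},y\rangle|^k\Big)^{2/k}.$$
Let $G$ be the convex envelope of $\min_iG_i$. It is even and homogeneous of degree two.

**Interpolation.** We have $z_j=\alpha z_i+\beta z_{ij}$ with $\alpha^2+\beta^2=1$. By the Cauchy–Schwarz inequality, $\frac12\langle z_j,y\rangle^2\le G_i(y)$ for all $i,j$. Hence
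$$\tfrac12\langle z_j,y\rangle^2\le G(y)\le G_j(y).$$
On the line $\mathbb Rz_j$ both bounds have value $\|y\|^2/2$ and gradient $y$. The same is therefore true of $G$.

**Curvature.** At $t\ne0$, the Hessian of $\frac12\|t\|_k^2$ is bounded above by $(k-1)\operatorname{diag}\big((|t_j|/\|t\|_k)^{k-2}\big)$. By Hölder's inequality, this matrix has trace at most $(k-1)N^{2/k}\le e(k-1)$. Thus $G_i$ has a Lipschitz gradient, and its Laplacian is at most $D=6(1+\ln N)$ almost everywhere. For a standard Gaussian vector $\eta$ this gives
$$\mathbb EG_i(y+\sigma\eta)\le G_i(y)+D\sigma^2/2\quad\text{for all }y,\sigma.$$

This inequality passes to $G$. Indeed, for any convex combination $y=\sum_l\alpha_ly_l$ and any indices $i_l$,
$$\mathbb EG(y+\sigma\eta)\le\sum_l\alpha_l\,\mathbb EG_{i_l}(y_l+\sigma\eta)\le\sum_l\alpha_lG_{i_l}(y_l)+D\sigma^2/2,$$
and the infimum of the last sum is $G(y)$.

It follows that every mollification of $G$ is convex with Laplacian at most $D$. Therefore $\nabla G$ is $D$-Lipschitz and $\operatorname{tr}\nabla^2G\le D$ almost everywhere.

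**Conjugation.** Let $f$ be the conjugate of $\varphi(g)=\|g\|^2/(2L)+G(\mathbf M^{1/2}g)$. It is $L$-smooth, strongly convex, even and homogeneous of degree two. At $g=\mathbf Ax_i$ we have $\varphi(g)=\frac12g^\top\mathbf A^{-1}g$ and $\nabla\varphi(g)=x_i$. This gives the required values and gradients of $f$.

The maps $\nabla f$ and $\nabla\varphi$ are Lipschitz and mutually inverse. So, almost everywhere,
$$\nabla^2f(x)^{-1}-L^{-1}\mathbf I=\mathbf M^{1/2}\,\nabla^2G(\mathbf M^{1/2}\nabla f(x))\,\mathbf M^{1/2}.$$
Since $\mathbf M^{1/2}\mathbf A\mathbf M^{1/2}=\mathbf I-\mathbf A/L\preceq\mathbf I$, inequality (2) follows. ∎

### D.2 Proof of Theorem 3.2

Take $x_0=0$. Let $x_1,\dots,x_N$, with $N=K+1$, be the queries followed by the output. Put $m=2N$ and $\beta=R_0/\sqrt m$. Let $\mathbf T$ be the $m\times m$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. For a matrix $\mathbf U$ with orthonormal columns $u_1,\dots,u_m$, set
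$$q(x)=\frac L8\left(\tfrac12y^\top\mathbf Ty-\beta y_1\right)+\frac L4\|x-\mathbf Uy\|^2,\qquad y=\mathbf U^\top x.$$

Choose $u_j$ orthogonal to the earlier columns and to all $x_i$ with $i\le j$. This is possible since $n\ge3N$. The answer at $x_i$ then depends only on $u_1,\dots,u_i$, so the construction is consistent.

The minimizer has coordinates $y_j=\beta(1-\frac j{m+1})$, so $\|x_*\|\le R_0$. If $y$ is supported on the first $j$ coordinates, the smallest possible value of $q$ is $-\frac{L\beta^2}{16}\frac j{j+1}$. Hence, for all $i$ and small $c$,
$$q(x_i)-q(x_*)\ge\frac{L\beta^2}{16}\left(\frac1{N+1}-\frac1{2N+1}\right)\ge\frac{LR_0^2}{192N^2}>\varepsilon.$$

The Hessian $\mathbf A$ of $q$ has eigenvalues
$$\lambda_j(\mathbf A)=\frac L2\sin^2\frac{\pi j}{2(m+1)}\ge\frac{Lj^2}{2(m+1)^2}\qquad(j\le m),$$
and its other eigenvalues equal $L/2\ge\lambda$. If $m\le r$, then $q$ itself is in the class and we are done.

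Otherwise apply Lemma 3.1 to the vectors $x_i-x_*$. Translate the resulting function by $x_*$ and add $q(x_*)$. We obtain a function $f$ with growth exponent $2$ and with the same minimizer and minimum as $q$. It gives the same answers at all $x_i$, so the method fails on $f$.

It remains to check the gap. Suppose that $\nabla^2f(x)$ satisfies (2) and has $r+1$ eigenvalues below $\lambda$. Then the positive semidefinite matrix $\nabla^2f(x)^{-1}-L^{-1}\mathbf I$ has $r+1$ eigenvalues above $1/(2\lambda)$. Therefore
$$6(1+\ln N)\ge\frac1{2\lambda}\sum_{j\le r+1}\lambda_j(\mathbf A)\ge\frac{Q(r+1)^3}{12(2N+1)^2}.$$
For small $c$ this contradicts the bound on $K$. ∎

### D.3 Proof of Lemma 3.3

Convexity, smoothness and the statement about the minimum are standard. Let $y$ attain the minimum in the definition of $F(x)$. Then $g=\nabla F(x)=\nabla f(y)=x-y$ and $F(x)=f(y)+\|g\|^2/2$. Since $p\ge2$,
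$$\langle g,x-x_*\rangle=\langle g,y-x_*\rangle+\|g\|^2\le p(F(x)-f_*).$$
By (8), $f(x)\le f(y)+(1+L/2)\|g\|^2$. Hence $f-f_*\le(2+L)(F-f_*)\le3L(F-f_*)$.

The map $y\mapsto y+\nabla f(y)$ is bi-Lipschitz. So for almost every $x$ we have $\nabla^2F(x)=\mathbf H(\mathbf I+\mathbf H)^{-1}$ with $\mathbf H=\nabla^2f(y)$, and at most $r$ eigenvalues of this matrix are below $1/2$. Thus
$$\operatorname{tr}(\mathbf P_V\nabla^2F)\ge(\dim V-r)/2$$
almost everywhere. For a mollification of $F$ the same bound holds everywhere, and the heat equation along $V$ gives (3). Letting the mollification radius tend to zero proves (3) for $F$. ∎

### D.4 Proof of Lemma 3.4

The first assertions follow from the definition and (8). Since $S_\xi$ is nonnegative and $2$-smooth,
$$\|\nabla S_\xi(s)\|^2\le4S_\xi(s).\tag{11}$$
So $\sqrt{S_\xi(s)}$ is $1$-Lipschitz in $s$.

Let $a_\pm=\nabla F(x_0+\xi\pm s)-\nabla F(x_0+\xi)$. By (8), $S_\xi(s)\ge(\|a_+\|^2+\|a_-\|^2)/2$. The gradient of $S_\xi(s)$ in $\xi$ is $a_++a_-$, whose squared norm is thus at most $4S_\xi(s)$. This proves the Lipschitz property in $\xi$.

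Put $d=x_*-x_0$. By convexity $F(x_0+d/p)\le F(x_0)$, and by (1)
$$F(x_0-d/p)-f_*\le(1+1/p)^p(F(x_0)-f_*).$$
Hence $S_0(d/p)\le(e-1)\Delta$. For $x\in B$ and $\|\xi\|\le\sqrt\Delta$, the two Lipschitz properties give $S_\xi((x-x_0)/p)\le16\Delta$. Finally, $S_\xi$ is convex, $S_\xi(0)=0$ and $\theta p\le1$, so
$$S_\xi(\theta(x-x_0))\le16\theta p\Delta=h^2/4.\qquad∎$$

### D.5 Proof of Lemma 3.5

Let $w_j,e_j,d_j$ be the vectors in step $j=0,1,\dots$, and let $w_{\rm end}$ be the final component in $V^\perp$. Since $\nabla S_\xi(0)=0$, inequality (9) gives $\|d_j\|^2\le\langle d_j,e_j\rangle$. Therefore
$$\|w_{j+1}\|^2\le\|w_j\|^2\|e_j-d_j\|^2\le(1-\langle d_j,e_j\rangle)\|w_j\|^2\le(1-\gamma)\|w_j\|^2.$$
It follows that $\sum_j\|w_j\|\le2\|w_0\|/\gamma$ and $\|w_{\rm end}\|\le h\|w_0\|/\bar R$.

The function $S_\xi$ is convex, even and nonnegative, so
$$\pm\langle\nabla S_\xi(he_j),s\rangle\le S_\xi(s)+\langle\nabla S_\xi(he_j),he_j\rangle\le4h^2.$$
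Thus $|\langle d_j,s\rangle|\le2h$. Since $g-v=\sum_j\|w_j\|d_j+w_{\rm end}$, we obtain
$$|\langle g-v,s\rangle|\le(4/\gamma+1)\,h\|w_0\|,\tag{12}$$
which implies (5). ∎

### D.6 Proof of Lemma 3.6

Suppose that Filter returns a flat direction $e$. For the sample just drawn, convexity gives
$$S_\xi(he)\le\langle\nabla S_\xi(he),he\rangle<2\gamma h^2=2\omega^2\rho^2.$$
By (7), $m_V(he)\le(1+\sqrt2)\omega\rho$. By the variance bound in Lemma B.1,
$$\mathbb ES_\xi(he)\le m_V(he)^2+\rho^2\le7\omega^2\rho^2,\tag{13}$$
where $V$ and $e$ are fixed and the expectation is over a new sample.

Let $J=h/\rho=32\omega^2$ and let $t\sim\mathcal N(0,1)$ be independent of $\xi$. For $|t|\le J$, convexity gives $S_\xi(\rho te)\le|t|S_\xi(he)/J$. For $|t|>J$, we have $S_\xi(\rho te)\le\rho^2t^2\le\rho^2t^4/J^2$. Hence
$$\mathbb EF(x_0+\xi+\rho te)-\mathbb EF(x_0+\xi)=\tfrac12\mathbb ES_\xi(\rho te)\le\frac{\rho^2}2\left(\frac7{32}+\frac3{J^2}\right)\le\frac{\rho^2}8.$$

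Since $e\perp V$, the vector $\xi+\rho te$ has the sampling distribution of the enlarged subspace. Summing over the $m=\dim V$ enlargements and using (3), we get $\rho^2(m-r)/4\le\rho^2m/8$. Thus $m\le2r$. ∎

### D.7 Proof of Lemma 3.7

**Size of the lifted vectors.** A rejected trial in Lift keeps $\mathbf P_Vu$ fixed and makes a gradient step of size $1/4$ in $\mathbf P_\perp u$. This map of $V^\perp$ is nonexpansive and sends $0$ to a vector of norm at most $\|\mathbf P_Vu\|/2$. So $\|\mathbf P_\perp u\|$ grows by at most $\|\mathbf P_Vu\|/2$ per trial, while doubling scales both components equally. Since $\|a\|\le2R$,
$$\|u\|,\|s\|\le\theta(kN+2)R\le\bar R,\qquad\|z-x_0\|\le(kN+2)R.\tag{14}$$
These bounds do not use $\mathcal E$.

**Where (5) applies.** Let $s$ be the latest value in Lift. If it is the initial value, then $S_\xi(s)\le\|s\|^2\le h^2$ for all $\xi$. Otherwise it was accepted on a regular draw, and $V$ has not changed since. Using (7) twice, we get
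$$\sqrt{S_\xi(s)}\le h+2\omega\rho\le17h/16\tag{15}$$
for every draw in the following call of Filter. Thus (5) applies to $s$. By (4), it also applies to every
$$y\in Y=\{0\}\cup\theta(B-x_0).$$

**Case 1: Lift returns a vector $G$.** Let $u_j$, $S_j>h^2$ and $d_j$ be the points, values and gradients in the last $N$ trials. Put $G_j=d_1+\dots+d_j$ and $w=\mathbf P_\perp G$, so that $u_j=2s-\frac14\mathbf P_\perp G_{j-1}$.

For $y\in Y$, convexity and (4) give $\langle d_j,y-u_j\rangle\le h^2/4-S_j$. Moreover,
$$2\sum_j\langle d_j,\mathbf P_\perp G_{j-1}\rangle=\|w\|^2-\sum_j\|\mathbf P_\perp d_j\|^2.$$
Summing over $j$ and using (11), we obtain
$$\langle G,y-2s\rangle\le\sum_j\left(\frac{h^2}4-S_j+\frac{\|d_j\|^2}8\right)-\frac{\|w\|^2}8\le-\frac{Nh^2}4-\frac{\|w\|^2}8.$$

By (5) and (10), replacing $G$ by $v$ changes the left-hand side by at most
$$15h\|w\|/\gamma\le\|w\|^2/8+450h^2/\gamma^2.$$
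Hence
$$\langle v,y-2s\rangle\le-50h^2/\gamma^2.\tag{16}$$

We have $v\in V$ and $\mathbf P_V(2s)=\theta'a$ for some $0<\theta'\le\theta$. Taking $y=0$ shows that $\langle v,a\rangle>0$. Taking $y=\theta(x-x_0)$ then gives $\theta\langle v,x-x_0\rangle<\theta'\langle v,a\rangle\le\theta\langle v,a\rangle$.

**Case 2: Lift returns a point $z$.** Condition (6) fails for the final $b$ and $g$. For $x\in B$ we have $F(x)-f_*\le\Delta/8$, so $\langle g,b-x\rangle\ge F(b)-F(x)\ge3\Delta/8$. Since $z-b=(1-\tau)(z-c)$ and $\tau\le1/2$,
$$\langle g,z-x\rangle\ge\frac{\|g\|^2}{4\tau}+\frac\Delta4.$$

Write $z-x=(s-y)/\theta$ with $y=\theta(x-x_0)$. By (5) and (10), replacing $g$ by $v$ changes the left-hand side by at most
$$\frac{10h\|g\|}{\gamma\theta}\le\frac{\|g\|^2}{4\tau}+\frac{100\tau h^2}{\gamma^2\theta^2}=\frac{\|g\|^2}{4\tau}+\frac\Delta8.$$
Since $\mathbf P_V(z-x_0)=a$, we conclude that
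$$\langle v,a\rangle-\langle v,x-x_0\rangle=\langle v,z-x\rangle\ge\Delta/8.\tag{17}$$
This finishes the proof. ∎

### D.8 Proof of Theorem 3.8

**Cost.** Whenever (6) holds, smoothness and convexity give
$$F(b-g)\le F(b)-\tfrac12\|g\|^2\le F(c)+\tau\langle g,z-c\rangle-\tfrac12\|g\|^2\le F(c)-\tau\Delta/8.\tag{18}$$
So $c$ is updated at most $8/\tau=\mathcal O(p^2r\omega^4)$ times in the whole run. The number of draws is at most $(10rk+1)(kN+N')=\mathcal O(rk^2\omega^4)$, and each needs at most three evaluations.

**Distance.** Gradient steps do not increase the distance to $x_*$, and $b$ is a convex combination of $c$ and $z$. By (14), all points $b$ and $c$ are within $(kN+3)R\le\bar R$ of $x_*$.

**Probability.** Draws occur only when $\dim V\le2r$, and $(\sqrt{2r}+\omega)\rho\le\sqrt\Delta$. By Lemmas 3.4 and B.1, each draw is irregular with conditional probability at most $5e^{-\omega^2/2}$. A union bound shows that $\mathcal E$ has the stated probability.

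**Accuracy.** Suppose that $\mathcal E$ holds and that $F(b)-f_*>\Delta/2$ for all $b$. By Lemmas 3.6 and 3.7, the method does not stop early, and $\Omega$ always contains $\mathbf P_V(B-x_0)$. Here we also use $\|x-x_0\|\le2R$ for $x\in B$.

Let $m\le2r$ be the final dimension of $V$. Then $m\ge1$, since cuts are nonzero. The final set $\Omega$ contains a cube with side $\sqrt{\Delta/m}$. Each enlargement multiplies the volume by at most $4R$, where the initial point has volume $1$. By Lemma B.2, the number $j$ of cuts satisfies
$$(\Delta/m)^{m/2}\le(1-1/e)^j(4R)^m.$$
Since $4R\sqrt{m/\Delta}\le2^{k+3/2}$, this gives $j\le8rk$. So there are at most $j+m\le10rk$ rounds, a contradiction. ∎

### D.9 Proof of Theorem 3.9

**Inexact evaluations.** In a given run put $\Gamma=\bar RNN'/(h\tau)$ and $\zeta=h\Gamma^{-4}$. To evaluate $F$ at $x$, apply Nesterov's method, starting from $x$, to
$$\varphi(y)=f(y)+\tfrac12\|y-x\|^2.$$
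This function is $1$-strongly convex and $(Q+1)$-smooth. If $\|x-x_*\|\le2\bar R$, then after $\mathcal O(\sqrt Q\log(Q\Gamma))$ calls we obtain $y$ with $\varphi(y)-F(x)\le\zeta^2/2$ [20]. Strong convexity then gives $\|(x-y)-\nabla F(x)\|\le\zeta$. We use $\varphi(y)$ and $x-y$ in place of $F(x)$ and $\nabla F(x)$.

Define $\mathcal E$ as before, with the exact $S_\xi$ and the vectors actually computed. Its probability bound is unchanged. On $\mathcal E$, the preceding proofs apply to the computed vectors, by induction along the run, with the following changes.

- **Norms.** The errors accumulated in $z$ and $c$ are at most $2^kkN\zeta/\theta$ and $9\zeta/\tau$, both below $R$. All bounds by $\bar R$ persist, and all queries stay within $2\bar R$ of $x_*$.
- **Filter.** Each $d_j$ has error at most $\Gamma^{-4}$. The contraction factor becomes at most $1-\gamma/2+2\Gamma^{-4}$, and $|\langle d_j,s\rangle|\le2h+h\Gamma^{-3}$. The right-hand side of (12) grows by less than $10\%$, so (5) persists.
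- **Tests.** A flat direction satisfies $S_\xi(he)\le2.01\,\omega^2\rho^2$, which still gives (13). An accepted vector satisfies $S_\xi(u)\le h^2+\zeta^2$, so the argument for (15) still gives $S_\xi(s)\le2h^2$.
- **Cuts and descent.** The bound (16) changes by at most $10N\zeta\bar R\le h^2$. The bounds (17) and (18) change by at most $4\zeta\bar R\le\tau\Delta/100$. So all cuts remain strictly valid, and $c$ is updated at most $9/\tau$ times.
- **Output.** Selecting $\widehat x$ by computed values loses at most $\zeta^2\le\Delta/6$.

Thus, on $\mathcal E$, a run returns a point with $F(\widehat x)-f_*\le2\Delta/3$ and $\|\widehat x-x_*\|\le\bar R$.

**Restarts.** Initially $F(x_0)-f_*\le R_0^2$. By induction, every run receives valid input as long as the earlier runs were regular. After the last run $F(x)-f_*\le\varepsilon/(3L)$, so $f(x)-f_*\le\varepsilon$ by Lemma 3.3.

There are $\mathcal O(\Lambda)$ runs. In the first one $k=\mathcal O(\Lambda)$, and each restart increases $k$ by at most $\log_2(kN)+3$. Hence $k$ and $\log(Q\Gamma)$ are $\mathcal O(\Lambda\log\Lambda)$ throughout.

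The total failure probability is $\mathcal O(\Lambda rk^2\omega^4)e^{-C\Lambda/2}$, which is at most $\delta$ for a large absolute constant $C$. The total number of oracle calls is
$$\mathcal O(\Lambda)\cdot\mathcal O\big(r\Lambda^2(\Lambda^2\log^2\Lambda+p^2)\big)\cdot\mathcal O(\sqrt Q\,\Lambda\log\Lambda)=\mathcal O\big(p^2r\sqrt Q\,\Lambda^7\big).\qquad∎$$
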